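# The Permanence Needed to Predict Drifting Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner predicts the labels of all words in length-lexicographic order, while the labelling concept drifts among the languages of deterministic automata with at most $h$ states. For the binary alphabet, Case, Jain, Kaufmann, Sharma and Stephan showed that the permanence needed for learning lies between $h$ and about $3h\log h$. We prove that it is $(1+o(1))h\log h$ under each of their criteria. The reason is that $h$-state automata shatter *every* interval of $(1-o(1))h\log h$ consecutive binary words, provided that the words are longer than $\lceil 2\log h\rceil$.

We also determine the asymptotically best error density for binary words. It is $2h\log h/(p+h\log h)$ for permanence $h\log h\le p\le 2^{o(h)}$, and $h\log h/p$ when $p$ is sufficiently large in terms of $h$.

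For a fixed alphabet of $s\ge3$ letters, the required permanence is not asymptotic to any multiple of $h\log h$. Its ratio to $h\log h$ has the whole interval $[1,s-1]$ as its set of limit points.

## 1 Introduction

A drifting concept can be predicted only if it stays fixed for a while. Case, Jain, Kaufmann, Sharma and Stephan [3] call this minimum duration the *permanence*, and ask how large it must be for various concrete classes. For polynomials of bounded degree they find the exact permanence and all attainable frequencies of correct prediction. For binary automata with $h$ states they show that permanence $h$ is too small and that $(3h+3)\log(h+3)$ suffices [3, Example 10]. The present paper closes this gap asymptotically.

Fix an alphabet $\Sigma=\{0,\dots,s-1\}$ with $s\ge2$. Words are identified with natural numbers by listing them in order of length, and lexicographically within each length. An *interval* is a set of consecutive words. For each $m$, the *blocks* $w\Sigma^m$ are intervals which partition the words of length at least $m$, and they occur in the order of their prefixes $w$.

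Let $\mathcal R_{s,h}$ be the class of languages accepted by complete deterministic automata over $\Sigma$ with at most $h$ states. Its members, the *concepts*, are regarded as $\{0,1\}$-valued functions. Logarithms have base 2, and throughout
$$\lambda=\log h .$$
Asymptotic statements refer to $h\to\infty$, and implied constants depend only on $s$. The first two definitions are from [3], specialized to constant permanence.

**Definition 1** *For a class $\mathcal S$ and a function $f$, a* good window *is an interval of $p$ arguments on which $f$ agrees with some member of $\mathcal S$. The class $\mathcal S[p]$ consists of those $f$ for which every argument lies in a good window.*

Good windows may overlap. Note that $\mathcal S[p+1]\subseteq\mathcal S[p]$.

**Definition 2** *A* learner *is a total computable map that predicts each value of $f$ from the preceding values. It learns a class with* frequency $a$ out of $b$ *if, on every member, any $b$ consecutive predictions include at least $a$ correct ones. The class is* frequency learnable *if this is possible for some $1\le a\le b$. The learner has* density $q$ *if, on every member, the proportion of correct predictions among the first $x$ has limit inferior at least $q$.*

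Learning with uniform density and learning by martingales are also studied in [3]. Frequency $a$ out of $b$ implies learnability by a martingale and with uniform density $a/b$, and the latter implies density $a/b$ [3, Proposition 6 and Fact 8]. At the other extreme, all these criteria (with positive density) require infinitely many correct predictions. So the following two numbers enclose the threshold for all of them.

**Definition 3** *A class is* unpredictable *if every predictor, computable or not, is correct only finitely often on some member. Let $U_s(h)$ be the largest $p$ for which $\mathcal R_{s,h}[p]$ is unpredictable. Let $P_s(h)$ be the least $p$ for which it is frequency learnable.*

A set of words is *shattered* if each of its labellings agrees with some concept. Ishigami and Tani [6] showed that the largest set shattered by $\mathcal R_{s,h}$, that is, the VC dimension, has size $(s-1+o(1))h\log h$. There the set may be chosen freely. Under drift the words are prescribed, and their lengths are unbounded while $h$ stays fixed. It turns out that this costs asymptotically nothing for two letters, and up to a factor $s-1$ for $s$ letters.

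The closest results on consecutive words concern subsets of $\Sigma^m$. Champarnaud and Pin [4] found the maximal state complexity of such a language for $s=2$, and Câmpeanu and Ho [2] did so for all $s$. Their automata consist of a tree followed by a table of all short functions. In the binary case the size oscillates between about $2^m/m$ and twice that. We start from the same design, but have to remove this loss and also cope with an arbitrary prefix in front of the last $m$ letters. To do so we use each tree at several depths. A different reuse of states, for nondeterministic automata on words of equal length, appears in [7].

The paper proceeds as follows. Section 2 gives two learners. Section 3 constructs a code, which Section 4 uses to prove an interpolation theorem for automata.

Section 5 deduces the main result,
$$h\log h-O(h\log\log h)\le U_2(h)<P_2(h)\le h\log h+O(h).$$
The new part is the lower bound. The upper bound already follows from [3, Theorem 9] and the standard count of automata. The same section proves the oscillation for $s\ge3$.

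Section 6 treats the best density for $s=2$. In particular, for fixed $\tau\ge1$ and permanence $\lceil\tau h\log h\rceil$, the best density tends to $(\tau-1)/(\tau+1)$.

## 2 Two Learners

The following count is standard; see [5] for finer ones.

**Fact 4** $\log|\mathcal R_{s,h}|\le(s-1)h\lambda+O(h)$.

**Proof.** There are $j^{sj}2^j$ automata on the states $1,\dots,j$ with start state 1. If every state is reachable, the $(j-1)!$ renamings of the other states give different automata for the same language. Hence $|\mathcal R_{s,h}|\le\sum_{j\le h}j^{sj}2^j/(j-1)!\le h^{(s-1)h}2^{O(h)}$. ∎

The first learner uses the halving algorithm [1,8]. If the data agree with one of at most $2^r$ candidates, then following the majority of the candidates not yet refuted causes at most $r$ errors.

**Proposition 5** *Let $\mathcal S$ consist of at most $2^\Delta$ computable binary functions, where $1\le\Delta\le p$ are integers. Put*
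$$r=\frac{2\Delta}{p+\Delta}+\frac{\lceil\log p\rceil}{p}.$$
*For every $\eta>0$ there are a number $b$ and a learner which, on each $f\in\mathcal S[p]$, makes at most $(r+\eta)b$ errors in each interval of length $b$. In particular, $\mathcal S[p]$ is frequency learnable if $p>\Delta+2\lceil\log p\rceil$.*

**Proof.** Let $J_0$ be the good window starting at 0. Let $J_{i+1}$ be the leftmost good window lying entirely to the right of $J_i$, and let $G_i$ be the gap between the two. If $G_i$ is nonempty, take a good window containing its last element. By the choice of $J_{i+1}$, this window starts no later than the end of $J_i$. So $|G_i|<p$, and $f$ agrees on $G_i$ with a member of $\mathcal S$.

Write $\gamma=|G_i|$. The values on the segment $J_i\cup G_i$ can be described by giving $\gamma$, a member of $\mathcal S$ for $J_i$, and either the values on $G_i$ or a member of $\mathcal S$ for $G_i$. Since $\Delta\le p$, the number of bits needed is
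$$\lceil\log p\rceil+\Delta+\min(\gamma,\Delta)\le r(p+\gamma).$$

An interval of length $b_0$ consists of complete segments and at most two remnants, each shorter than $2p$. So the values on it belong to a computable list of at most $2^{rb_0+O(p)}$ candidates. Cut the domain into intervals of length $b_0$, and run the halving algorithm on each. Any interval of length $b=b_0^2$ then contains at most $(b_0+1)(rb_0+O(p))$ errors. This is at most $(r+\eta)b$ for large $b_0$. Finally, $p>\Delta+2\lceil\log p\rceil$ implies $r<1$. ∎

The second learner exploits the order of the words, and does not even look at the data.

**Proposition 6** *Let $B$ be the least power of $s$ that exceeds $\lambda$. Then $P_s(h)\le(h+2)B$.*

**Proof.** Write $B=s^j$ and $p=(h+2)B$. Since $2^B>h$, there are $h+1$ different Boolean functions on $\Sigma^j$. Let $g$ use them in cyclic order on the blocks $w\Sigma^j$, and let $g$ be 0 on the fewer than $B$ words preceding these blocks.

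The labelling that an automaton gives to $w\Sigma^j$ depends only on the state reached by $w$. An interval of $p$ words beyond the initial ones contains $h+1$ consecutive complete blocks. Hence no concept agrees with $g$ on such an interval.

The learner predicts $1-g$. If it erred on $2p-1$ consecutive words beyond the initial ones, then $f$ would equal $g$ there, and the middle word would lie in no good window. So it has frequency 1 out of $2p+B$. ∎

## 3 A Code That Can Be Parsed Backwards

The automata of Section 4 read their input in rounds and return to a root state after each round. Because trees are shared, the rounds have different lengths. We must nevertheless arrange that a given prefix, of arbitrary length, ends exactly at the end of a round. This section provides the means.

Call $\ell$ *admissible* if it is a nonempty sum of distinct powers of $s$ and $\ell\le\lambda-\log\lambda$. In Sections 3 and 4, let $h$ be large, fix an admissible $\ell=\sum_{e\in E}s^e$, and put
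$$t=\max E,\qquad L=\Big\lfloor\frac{\lambda}{8\log s}\Big\rfloor,\qquad n=2L+t,\qquad d=n+1 .$$
Thus $s^t\le\lambda$, $h^{1/8}/s\le s^L\le h^{1/8}$ and $n<\lambda$. All estimates are uniform in $\ell$.

A set of nonempty words is *bifix* if none of its members is a prefix or a suffix of another. The next proof uses the minimizers of [10,11].

**Lemma 7** *There are sets $X_e\subseteq\Sigma^{L+t-e}$, for $e\in E$, with union $X$, such that*

*(a) $X$ is bifix;*

*(b) $|X_e|\le s^{L+t}/\ell$ for each $e$;*

*(c) all but a fraction $O(\log\lambda/\lambda)$ of the words of length $L+t$ have a prefix in $X$.*

*These properties survive the deletion of any $\lambda^2$ or fewer words from $X$.*

**Proof.** Let $\kappa=\lfloor L/2\rfloor$. Given a linear order on $\Sigma^\kappa$, let $\mu(x)$ be the least factor of length $\kappa$ of the word $x\in\Sigma^L$.

Choose the order and a word of length $L+1$ uniformly at random. Two factors of length $\kappa$ at given distinct positions are equal with probability $s^{-\kappa}$. If all $L-\kappa+2$ such factors are distinct, the two factors of length $L$ have different values of $\mu$ only when the least factor comes first or last. So we can fix an order for which $\mu$ changes with probability at most
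$$\frac2{L-\kappa+2}+(L+1)^2s^{-\kappa}=O(1/\lambda).$$

Each fibre of $\mu$ contains at most a fraction $Ls^{-\kappa}$ of $\Sigma^L$. Distribute whole fibres greedily among disjoint sets $A_e$, for $e\in E$, never letting $A_e$ exceed the fraction $s^e/\ell$. These quotas add up to 1. Hence at most a fraction $(t+1)Ls^{-\kappa}$ remains unassigned. Let $X_e$ consist of the words of length $L+t-e$ all of whose factors of length $L$ lie in $A_e$.

If a word of $X_e$ is a factor of a word of $X_{e'}$, the two share a factor of length $L$. Then $e=e'$, and the words are equal. This proves (a). Part (b) follows from $|X_e|\le|A_e|s^{t-e}$.

For (c), take a random word of length $L+t$. With probability $1-O((t+1)/\lambda)$, its first factor of length $L$ lies in some $A_e$, and all its $t+1$ factors of length $L$ lie in the same fibre. It then has a prefix in $X_e$.

Deleting a word preserves (a) and (b), and increases the fraction in (c) by at most $s^{-L}$. ∎

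We now complete $X$ by counting parses, a standard technique for bifix codes; compare Perrin [9]. The properties needed are proved directly. For a word $y$, let
$$\rho(y)=|y|-(\text{number of occurrences of words of }X\text{ as factors of }y).$$
At most one word of $X$ ends at any position, and at most one starts there. So appending a letter leaves $\rho$ unchanged if the new word has a suffix in $X$, and increases $\rho$ by 1 otherwise. The same holds for prepending a letter, with "prefix" in place of "suffix". Define
$$Y=X\cup\{y:\rho(y)=d,\text{ and }y\text{ has no prefix and no suffix in }X\}.$$
The words of $X$ are shorter than $d$. It follows that $Y$ is exactly the set of words at which the following procedure stops: *read letters until the word read belongs to $X$ or has $\rho=d$.*

For $m>n$, the set of *rounds* is
$$C=\Sigma^{m-n}\,Y\,\Sigma^{L+t+1}.$$

**Lemma 8** *Let $m>n$, let $w$ be a nonempty word, and let $w'$ be its successor. The set $X$ in Lemma 7 can be chosen so that $0^iw\in C^*$ and $0^{i'}w'\in C^*$ for some $i,i'\ge0$, with $i=i'$ if $|w|=|w'|$.*

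**Proof.** Delete all powers of 0 from $X$. We claim that every left-infinite word of the form $\cdots000u$ has a suffix in $Y$. Suppose that it has no suffix in $X$. Along its suffixes, $\rho$ increases in steps of at most 1. It is unbounded, because a word starting with $L+t$ zeros has no prefix in $X$. The shortest suffix with $\rho=d$ has no prefix in $X$, and so it lies in $Y$.

We can therefore remove rounds from the right end of $\cdots000w$ until all of $w$ is gone. This gives $i$, and $i'$ is obtained in the same way.

Now let $|w|=|w'|$. Write $w=uaz^r$ and $w'=ua'0^r$, where $z=s-1$ and $a'=a+1$ are letters. Let $v$ consist of the last $d$ letters of $\cdots000u$. Delete from $X$ also all factors of $vazzz\cdots$ and of $va'000\cdots$. Each of these two words has at most $d+2$ factors of any given length, so only $O(\lambda\log\lambda)$ words are deleted in total.

With this $X$, carry out the removals from $\cdots000w$ and $\cdots000w'$ simultaneously. Suppose that a word of $Y$ is to be removed while the position of $a$ and $a'$ is still present. In both words the last $d$ letters then have no factor in $X$. So they form a word of $Y$, and we remove them. Once that position is gone, the two remaining words are equal, and we make the same choices in both. Thus all cuts occur at the same positions, and $i=i'$. ∎

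## 4 Interpolation on Intervals

A *cyclic interval* of $\Sigma^m$ is an interval in the lexicographic order that may wrap around from the last word to the first.

**Theorem 9** *There is a constant $c>0$, depending only on $s$, such that the following holds for all large $h$. Let $\ell$ be admissible, let $m\ge\lambda$, and let*
$$1\le D\le(s-1)\ell(h-3m)-c\,h\log\lambda .$$
*Let $Z$ be a subset of a cyclic interval of at most $D$ words of $\Sigma^m$. Let $w$ be any nonempty word and $w'$ its successor. Then some $K\in\mathcal R_{s,h}$ satisfies*
$$wy\in K\iff y\in Z\iff w'y\in K\qquad\text{for all }y\in\Sigma^m .$$

**Proof.** Choose $X$ by Lemma 8. We build an automaton with a *root* state that has two properties:

(i) A word $y\in\Sigma^m$ leads from the root to an accepting state if and only if $y\in Z$.

(ii) Every round leads from the root back to the root.

States are rejecting unless we say otherwise.

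*Addresses.* The first $m-n$ letters of a round form its *address* $\alpha$. Put $Z_\alpha=\{y\in\Sigma^n:\alpha y\in Z\}$. Call $\alpha$ *live* if it is a prefix of a word in the given cyclic interval. The live addresses form a cyclic interval of $k\le D/s^n+2$ words.

The address is read using one state for each proper prefix of a live address, and one further state for each length to handle all other words. The empty prefix is the root. There are at most $k/s^j+2$ live prefixes of length $m-n-j$, so this takes at most $k+3m$ states.

After the address the automaton enters a *cell*. There is one cell for each live address, and one common cell, with $Z_\alpha=\emptyset$, for all other addresses. From now on, $y$ denotes the word read since entering the cell. We must decide whether $y\in Z_\alpha$ when $|y|=n$, and reach the root when $y\in Y\Sigma^{L+t+1}$.

*The table.* All cells share the states $(j,g)$, where $0\le j\le t$ and $g$ is a Boolean function on $\bigcup_{e\in E,\,e\ge j}\Sigma^{e-j}$. For $j<t$, the letter $a$ leads from $(j,g)$ to $(j+1,\ z\mapsto g(az))$. From $(t,g)$ every letter leads to the root. The state $(j,g)$ accepts if and only if $j\in E$ and $g$ is 1 on the empty word.

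Thus, from $(0,g)$, a word $z$ with $|z|\in E$ is accepted exactly when $g(z)=1$, and every word of length $t+1$ leads to the root. The table has at most $2^\ell+t2^{\ell/2}=O(h/\lambda)$ states.

*Shared trees.* Number the words of $X_e$ as $x_{e,1},x_{e,2},\dots$. For each positive integer $i\le s^{L+t}/\ell$, each cell contains a complete tree with one state for each word of length less than $L$. On reading $y=x_{e,i}$, the automaton enters the top of tree $i$, *whatever the value of $e$*. After a further word $v\in\Sigma^L$, it leaves the tree for the table state $(0,g)$ defined by
$$g(z)=1\iff x_{|z|,i}\text{ exists and }x_{|z|,i}\,v\,z\in Z_\alpha .$$

The automaton has forgotten $e$, but the length of the remaining input restores it: $x_{e,i}vz$ has length $n$ exactly when $|z|=e$. Hence both requirements hold for all $y$ with a prefix in $X$. The number of tree states in one cell is at most
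$$\frac{s^{L+t}}{\ell}\cdot\frac{s^L}{s-1}=\frac{s^n}{(s-1)\ell}.$$

*Open words.* Call $y$ *open* if it has no prefix in $X$. Let $t'$ be the largest integer with $s^{t'}\le\lambda/2$, and note that $n-t'\ge L+t$. In each cell, every open word of length less than $n-t'$ gets its own state. The empty word is the entry of the cell. From the state of $y$, the letter $a$ leads to the appropriate tree if $ya\in X$, and to the state of the open word $ya$ otherwise. By Lemma 7(c), the number of these states in one cell is at most
$$s^{L+t}+O\big(s^{n-t'}\log\lambda/\lambda\big)=O\big(s^n\log\lambda/\lambda^2\big).$$

Longer open words use states shared by all cells. All extensions of such words are open. Let the *clock* of $y$ consist of $\rho(y)$ and the last $L+t$ letters of $y$. The clock of $ya$ is determined by $a$ and the clock of $y$.

- For $n-t'\le|y|\le n$, the state records $|y|$, the clock, and the set $\{z\in\Sigma^{n-|y|}:yz\in Z_\alpha\}$. These data can be updated letter by letter. The state accepts if and only if $|y|=n$ and the set is nonempty.
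- For $|y|>n$, the state records only the clock, until $\rho$ reaches $d$. At that moment the automaton enters a chain that reaches the root after $L+t+1$ more letters.

Since $\rho(y)<d$ for $|y|\le n$, the description of $Y$ by a stopping procedure shows that both requirements hold for the remaining words as well. This proves (i) and (ii). The number of shared states just introduced is at most
$$(t'+2)\,d\,s^{L+t}\,2^{\lambda/2}+L+t+1\le h^{5/8+o(1)} .$$

*The start state.* Take $i,i'$ from Lemma 8, and let $q,q'$ be the states reached from the root by $0^i$ and $0^{i'}$. By (ii), $w$ leads from $q$ to the root, and $w'$ leads from $q'$ to the root.

If $|w|=|w'|$, then $q=q'$, and we start there. Otherwise $w$ begins with the letter $s-1$ and $w'$ begins with 0. In that case we add a start state that copies the transition of $q$ on $s-1$ and the transitions of $q'$ on the other letters. By (i), the accepted language is as required.

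*The number of states.* We have $(k+1)s^n\le D+3\lambda h^{1/4}$, $D\le(s-1)h\lambda$ and $k=O(\lambda h^{3/4})$. Adding the counts above gives at most
$$\frac{D}{(s-1)\ell}+3m+c_1\frac{h\log\lambda}{\lambda}$$
states, where $c_1$ depends only on $s$. Since $\ell\le\lambda$, this is at most $h$ if $c=(s-1)c_1$. ∎

**Corollary 10** *For admissible $\ell$, the class $\mathcal R_{s,h}$ shatters every interval of at most $(s-1)\ell h-O(h\log\lambda)$ words whose members are longer than $\lceil2\lambda\rceil$. Consequently,*
$$U_s(h)\ge(s-1)\ell h-O(h\log\lambda).$$

**Proof.** Take $m=\lceil2\lambda\rceil$ and the largest integer $D$ allowed by Theorem 9. If there is none, there is nothing to prove. Since $D\le s^m$, an interval of at most $D$ words longer than $m$ lies in two consecutive blocks $w\Sigma^m$ and $w'\Sigma^m$, with $w$ nonempty. Taking the last $m$ letters maps it injectively onto a cyclic interval. So Theorem 9 realizes each of its labellings.

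It follows that $\mathcal R_{s,h}[D]$ contains every binary function that vanishes on the words of length at most $m$. Indeed, there are at least $D$ such words, and the empty language covers them. Every later word begins a shattered interval of length $D$. Given a predictor, we can therefore choose a member that contradicts it on every word longer than $m$. ∎

## 5 Optimal Permanence

For two letters, every positive integer is a sum of distinct powers of the alphabet size. So the construction matches the counting bound.

**Theorem 11** *For the binary alphabet,*
$$h\log h-O(h\log\log h)\le U_2(h)<P_2(h)\le h\log h+O(h).$$
*Hence the least permanence is $(1+o(1))h\log h$ for frequency learning, for martingale learning, and for learning with positive density or positive uniform density.*

**Proof.** Use Corollary 10 with $\ell=\lfloor\lambda-\log\lambda\rfloor$ for the lower bound. Use Fact 4 and Proposition 5 for the upper bound. ∎

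For larger alphabets, the learner of Proposition 6 can do better than counting. Whenever it does, it is asymptotically optimal, although it ignores the data.

**Theorem 12** *Fix $s\ge3$, and let $B$ be the least power of $s$ that exceeds $\log h$.*

*(a) If $B\le(s-1)\log h$, then*
$$Bh-O(h\log\log h)\le U_s(h)<P_s(h)\le B(h+2).$$

*(b) Each of the sequences $U_s(h)/(h\log h)$ and $P_s(h)/(h\log h)$ has exactly $[1,s-1]$ as its set of limit points.*

**Proof.** (a): Write $B=s^j$, and let $i$ be least with $s^i\ge(s-1)\log\lambda$. For large $h$ we have $i<j$, and
$$\ell=s^i+\dots+s^{j-1}=\frac{B-s^i}{s-1}\le\lambda-\log\lambda .$$
So $\ell$ is admissible, and $(s-1)\ell=B-O(\log\lambda)$. Apply Corollary 10 and Proposition 6.

(b): Let $1<\tau<s-1$ and $h=2^{\lceil s^j/\tau\rceil}$. For large $j$ we have $B=s^j$, and (a) shows that both ratios tend to $\tau$. The set of limit points is closed, so it contains $[1,s-1]$. By Fact 4 and Proposition 5, it contains nothing larger.

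To exclude smaller values, it suffices to find, for every large $h$, an admissible $\ell$ with $(s-1)\ell\ge\lambda-O(\log\lambda)$. Part (a) does so when $B\le(s-1)\lambda$. Otherwise $(s-1)\lambda/s<B/s\le\lambda$. If $B/s\le\lambda-\log\lambda$, take $\ell=B/s$ and use $(s-1)^2\ge s$. If not, take $\ell=(B/s-1)/(s-1)$. This is a sum of distinct powers of $s$, it is at most $\lambda/2$, and it satisfies $(s-1)\ell\ge\lambda-\log\lambda-1$. ∎

## 6 Optimal Density

In this section $s=2$. Let $\mathrm{err}(h,p)$ be the infimum of $1-q$ over all densities $q\in[0,1]$ with which $\mathcal R_{2,h}[p]$ is learnable. Put $\ell=\lfloor\lambda-\log\lambda\rfloor$. By Fact 4, we can fix an integer $\Delta=(1+o(1))h\lambda$ with $|\mathcal R_{2,h}|\le2^\Delta$.

Overlapping windows can make prediction harder, as [3, Example 19] shows for a small class. Automata can exploit overlaps to the full extent permitted by Proposition 5.

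**Theorem 13** *Let $p=p(h)$ satisfy $p\ge h\log h$ and $\log p=o(h)$. Then*
$$\mathrm{err}(h,p)=(1+o(1))\,\frac{2h\log h}{p+h\log h}.$$
*The same formula holds for uniform density. It also holds for the infimum of $1-a/b$ over attainable frequencies, taken to be 1 if there are none.*

**Proof.** By the implications between the criteria, it suffices to prove the upper bound for frequency and the lower bound for density.

If $p<\Delta$, the right-hand side is $1+o(1)$, and the upper bound is trivial. Otherwise it follows from Proposition 5, since $\lceil\log p\rceil/p=o(h\lambda/p)$.

For the lower bound, put $m=\lceil\log(ph)\rceil=o(h)$. Theorem 9 applies with an integer $D=(1-o(1))h\lambda$, where $D\le p$. Let $\gamma=\lceil(p-D)/2\rceil$. In every block $w\Sigma^m$ with $w$ nonempty, lay out alternately *gaps* of $\gamma$ words and *free stretches* of $D$ words, starting and ending with a gap. Use as many stretches as possible while leaving at least $p$ words at the end of the block.

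Let $f$ be any binary function that vanishes outside the free stretches. A free stretch and its two adjacent gaps form an interval of $D+2\gamma\ge p$ words. By Theorem 9, some concept equals $f$ on the stretch and vanishes on the rest of the block. This concept agrees with $f$ on the whole interval. The empty language covers the ends of the blocks and the words of length at most $m$. Thus $f\in\mathcal R_{2,h}[p]$.

Given a learner, choose $f$ to contradict it at every free position. The first gap and the unused end of a block together contain at most $2p+1\le3\cdot2^m/h$ words. So the free positions have density at least
$$\Big(1-\frac3h\Big)\frac{D}{D+\gamma}\ge\Big(1-\frac3h\Big)\frac{2D}{p+D+1}.$$
This is the required bound. ∎

Some upper restriction on $p$ is necessary in Theorem 13. For very large $p$, its formula would give about $2h\lambda/p$. But in a typical block, two automata that agree for long enough agree throughout. Long overlaps then become useless, and the factor 2 disappears.

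**Theorem 14** *There is a function $p_0$ such that, whenever $p=p(h)\ge p_0(h)$,*
$$\mathrm{err}(h,p)=(1+o(1))\,\frac{h\log h}{p}.$$

**Proof.** For the lower bound, take $m=\lceil2\lambda\rceil$ and $D=(1-o(1))h\lambda$ as in Corollary 10. Divide the words longer than $m$ into intervals of length $p$. On each interval, let $f$ contradict the learner at the first $D$ words, and then follow a concept that has these $D$ values. To cover the initial words as well, let $f$ be 0 on them and, as an exception, on the first interval. Then $f\in\mathcal R_{2,h}[p]$ for $p\ge D$, and so $\mathrm{err}(h,p)\ge D/p$.

For the upper bound, form the product $A$ of automata for all the concepts. Call a strongly connected component of $A$ *closed* if no transition leaves it. Some word $u$ takes every state into a closed component: treat the states one at a time, extending $u$ as necessary.

In a finite strongly connected digraph, for all large $r$, the vertices reachable from a given vertex in exactly $r$ steps form an entire cyclic class. Choose one such $r$ for all states of all closed components, and put $T=2^{r+1}$. Note that $T$ depends only on $h$.

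Suppose that $w$ has $u$ as a factor and that $m\ge r$. The states reached by the words $wv$, for $v\in\Sigma^{m-r}$, lie in one cyclic class of one closed component. Hence all the sub-blocks $wv\Sigma^r$ reach the same set of states. Any $T$ consecutive words of the block contain such a sub-block. We obtain:

$(*)$ *If $u$ is a factor of $w$, then two concepts that agree on $T$ consecutive words of $w\Sigma^m$ agree on all of $w\Sigma^m$.*

Now let $p\ge2T$, and fix a large $m$. In each block, the learner works in *phases*. A phase runs the halving algorithm on $\mathcal R_{2,h}$. If the value at $x$ refutes all remaining concepts, the phase is deemed to end just before $x$. The next phase starts at $x$, with all concepts that have the observed value there. Each phase contains at most $\Delta+1$ errors. A phase that starts inside a good window lasts at least until the window or the block ends.

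Consider a block to which $(*)$ applies. Suppose that a phase has length at least $T$ and that the next one starts at $x$. A good window containing $x$ has fewer than $T$ positions before $x$. Otherwise its concept would agree on $T$ consecutive words with a concept surviving the old phase, and by $(*)$ the latter would not have been refuted at $x$. So the new phase has length greater than $p-T\ge T$, unless it reaches the end of the block.

Some good window lies within the first $2p$ positions of the block. It meets at most two phases, and one of them has length at least $p/2\ge T$. By induction, all later phases except the last have length greater than $p-T$. So the block has at most $2p+1+2^m/(p-T)$ phases.

The words having $u$ as a factor have density 1, so the other blocks do not affect the density of errors. Letting $m\to\infty$ gives
$$\mathrm{err}(h,p)\le\frac{\Delta+1}{p-T}.$$
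The choice $p_0(h)=hT+h^2$ completes the proof. ∎

## 7 Concluding Remarks

The permanence $(3h+3)\log(h+3)$ of [3] can be improved by an asymptotic factor of 3, and by no more, even if only infinitely many correct predictions are required. For two letters the threshold is asymptotic to the VC dimension. Theorem 12 shows that this fails for every larger alphabet.

Three questions remain open.

1. Is the loss of order $h\log\log h$ in Theorem 11 real? In the construction it arises from keeping the table small and from the open words.
2. For $s\ge3$, what is the leading term when $(s-1)\log h<B$? The lower bound of Corollary 10 depends there on how well $\log h$ is approximated from below by sums of distinct powers of $s$.
3. At what permanence does the error density pass from the formula of Theorem 13 to that of Theorem 14?

## References

[1] J. Barzdin and R. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.

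[2] C. Câmpeanu and W. H. Ho. The maximum state complexity for finite languages. *Journal of Automata, Languages and Combinatorics*, 9:189–202, 2004.

[3] J. Case, S. Jain, S. Kaufmann, A. Sharma, and F. Stephan. Predictive learning models for concept drift. *Theoretical Computer Science*, 268:323–349, 2001.

[4] J.-M. Champarnaud and J.-E. Pin. A maxmin problem on finite automata. *Discrete Applied Mathematics*, 23:91–96, 1989.

[5] M. Domaratzki, D. Kisman, and J. Shallit. On the number of distinct languages accepted by finite automata with $n$ states. *Journal of Automata, Languages and Combinatorics*, 7:469–486, 2002.

[6] Y. Ishigami and S. Tani. VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states. *Discrete Applied Mathematics*, 74:123–134, 1997.

[7] B. Kjos-Hanssen, C. J. Felix, S. Y. Kim, E. Lamb, and D. Takahashi. VC-dimensions of nondeterministic finite automata for words of equal length. arXiv:2001.02309.

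[8] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[9] D. Perrin. Completing biprefix codes. *Theoretical Computer Science*, 28:329–336, 1984.

[10] M. Roberts, W. Hayes, B. Hunt, S. Mount, and J. Yorke. Reducing storage requirements for biological sequence comparison. *Bioinformatics*, 20:3363–3369, 2004.

[11] S. Schleimer, D. Wilkerson, and A. Aiken. Winnowing: local algorithms for document fingerprinting. In *Proceedings of the ACM SIGMOD International Conference on Management of Data*, pages 76–85, 2003.
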